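# ONE ROUTING FOR ALL INPUTS: DIMENSION-FREE FINITE-TIME QUANTIZED COORDINATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Finite-time quantized coordination averages integer vectors by splitting them into tokens and routing the tokens at random. All coordinates of a model share one routing, and the protocol stops only when the slowest coordinate has settled. Existing guarantees treat one fixed input at a time. We prove that a single random routing balances **all** inputs simultaneously, including inputs chosen after the routing is known. On any $N$-node digraph, every input of range $K$ reaches discrepancy two within $O(t_{\rm mix}(\log K+\log^4N))$ steps. The time to reach discrepancy one equals the meeting time of two random walks, up to logarithmic factors. The underlying theorem holds for every schedule of local averaging operations. We also show that uniformity has a price. On the complete digraph with polynomial range, real-valued averaging takes $O(\log N)$ steps, whereas balancing all integer inputs takes $\Theta(\log^2N)$ steps.

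## 1 INTRODUCTION

Several decentralized learning methods replace the server by the mass-splitting protocol of Rikos et al. (2022). They include Q-pFedMe (Anonymous, 2027), where the protocol is called DQuFTA, and the methods of Wu et al. (2026) and Han et al. (2026). Their communication cost is governed by its running time.

That running time is poorly understood in the regime where the protocol is used. Theorem 3 of the Q-pFedMe paper grows linearly in $1/\Delta$, where $\Delta$ is the quantization level. It applies a scalar estimate to the coordinate with the largest initial spread. Termination, however, requires every coordinate to succeed, and the experiments there use eleven million coordinates.

The same gap appears in discrete load balancing. Random rounding achieves constant discrepancy for an input fixed in advance (Sauerwald and Sun, 2012; Berenbrink et al., 2026). A direct union bound over all inputs multiplies the running time by a factor nearly linear in the network size. This raises the question of whether a high-dimensional model can keep some coordinate unbalanced long after a scalar would have settled.

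**Main Contributions.**

- **Balancing All Inputs.** For every averaging schedule, one draw of the rounding decisions brings all inputs to discrepancy two, with polylogarithmic overhead over real-valued averaging (Theorem 1). For $n$ prescribed inputs, the dependence on $n$ is at most $(\log\log n)^2$.
- **Finite-Time Coordination.** We bound the running time of DQuFTA independently of the dimension and logarithmically in $1/\Delta$. The bound is tight up to logarithmic factors on every static digraph (Theorem 2).
- **The Price of Uniformity.** Order $(\log\log n)^2$ steps are necessary, up to a cap of $\log^2N$ (Theorem 3). On the complete digraph, this cap is the exact order (Theorem 4).

## 2 NOTATIONS AND PRELIMINARIES

For $y\in\mathbb Z^N$, write $\bar y$ for its mean, $y(G)=\sum_{i\in G}y_i$, and $\operatorname{disc}(y)=\max y-\min y$. Its *positive mass* is $\|y^+\|_1$ and its *negative mass* is $\|y^-\|_1$. Unmarked norms are Euclidean or spectral.

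The letters $c,C$ denote positive absolute constants, and $N$ exceeds an absolute constant throughout. *With high probability* (w.h.p.) means with probability $1-O(N^{-2})$.

**Network Notations.** At step $t$, tokens move according to a stochastic matrix $P_t$. In DQuFTA, each row is uniform on a node and its out-neighbors. We use two parameters, both required to hold from every starting time.

- $t_{\rm mix}$ is the least $t$ such that the laws of any two walks after $t$ steps have total variation distance at most $1/2$.
- $t_{\rm meet}$ is the least $t$ such that independent walks from any two distinct nodes meet within $t$ steps with probability at least $1/2$.

The coupling inequality gives $t_{\rm mix}\le t_{\rm meet}$.

## 3 PROBLEM FORMULATION OF SIMULTANEOUS QUANTIZED AVERAGING

A *schedule* is a sequence of partitions of $\{0,\dots,N-1\}$ into groups. At each step, each group $G$ of size $g$ draws an independent uniform bijection $\sigma:G\to\{0,\dots,g-1\}$ and sets

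$$y_i\leftarrow\left\lfloor\frac{y(G)+\sigma(i)}{g}\right\rfloor,\qquad i\in G. \tag{1}$$

**The same bijections are used for every input.** The update preserves the sum, is monotone in $y$, and commutes with adding an integer constant. It never increases the maximum or decreases the minimum.

The real-valued update $y_i\leftarrow y(G)/g$ is a doubly stochastic orthogonal projection $A_t$. An *epoch* is an interval of steps whose product $M$ satisfies

$$\|M-\mathbf 1\mathbf 1^\top/N\|\le 1/(2N).$$

All entries of such an $M$ are at least $1/(2N)$. Any interval containing an epoch is an epoch.

**Operational Assumptions.**

**Assumption 1.** *The schedule, or the sequence $(P_t)$, is fixed independently of the protocol's random choices.*

**Assumption 2.** *The input set $\mathcal Y\subseteq\mathbb Z^N$ is fixed in advance. It has at most $n\le\infty$ elements, each of discrepancy at most $K$, where $K\ge2$.*

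A model with $n$ coordinates supplies $n$ inputs. Taking $\mathcal Y$ to contain every vector of discrepancy at most $K$ covers all dimensions and adaptively chosen inputs. Define

$$\Lambda=\log_2\min\{N,\;2+\ln n\}.$$

## 4 MASS SPLITTING WITH A SHARED ROUTING

**Algorithm 1** (mass splitting with threshold $h\in\{1,2\}$).

1. Node $v$ starts with one token of value $\lfloor x_v/\Delta\rfloor\in\mathbb Z^n$.
2. At each step, tokens move independently according to $P_t$. A node holding $g$ tokens with total $s$ replaces them by $\lfloor(s+j)/g\rfloor$, $j=0,\dots,g-1$, coordinatewise.
3. Every $D$ steps, where $D$ bounds the diameter, nodes use max/min consensus to find the extremes $y_{\max},y_{\min}$ of a snapshot. They stop if $y_{\max}-y_{\min}\le h$ in every coordinate, and output $\Delta(y_{\min}+h-1)$.

The case $h=1$ is DQuFTA, executed synchronously. For either threshold, all nodes output the same vector, within $2\Delta$ of the true average in each coordinate.

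**Intuition behind Algorithm 1.** Attach the tokens to $N$ independent walkers. At each meeting, assign the pieces to the walkers uniformly at random. Since the next destinations from a node are i.i.d., this does not change the law of the routing. Conditional on the walks, the protocol is exactly (1).

**Comparison with the Literature.** For pairs, (1) is a randomly oriented balancer in the sense of Aspnes et al. (1994). Rabani et al. (1998) treat all inputs and arbitrary orientations, but their discrepancy bound grows with the inverse spectral gap. Berenbrink et al. (2026) obtain discrepancy three in spectral time for a fixed input. Klugerman and Plaxton (1992) balance all inputs using a specially constructed network. Here the schedule is arbitrary, the discrepancy is two, and the guarantee holds for all inputs at once.

## 5 CONVERGENCE ANALYSIS

Assumptions 1 and 2 hold throughout. Proofs are in Appendix A.

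**Theorem 1 (Arbitrary schedules).** *With high probability, all inputs in $\mathcal Y$ have discrepancy at most two after*

$$C\left(\frac{\log K}{\log N}+\Lambda^2\log N\right)$$

*disjoint epochs.*

**Theorem 2 (Consensus time of Algorithm 1).**

*(a) With high probability, all inputs in $\mathcal Y$ have discrepancy at most two after*

$$T_2=C\,t_{\rm mix}\,(\log K+\Lambda^2\log^2N)\quad\text{steps}.$$

*(b) With high probability, they all have discrepancy at most one after*

$$T_1=T_2+C\,t_{\rm meet}\log^2N\quad\text{steps}.$$

*(c) If $P_t$ is constant, some input in $\{-1,0,1\}^N$ still has discrepancy two after $t_{\rm meet}-1$ steps, with probability greater than $1/2$.*

On a static digraph, detecting termination adds at most $2D$ steps.

**Theorem 3 (Lower bound).** *Consider either Algorithm 1 with doubly stochastic $P_t$, or any schedule whose groups have size at most two. Let $\Lambda$ exceed an absolute constant, and let $h\ge1$ be an integer. There is a set of at most $n$ inputs in $\{0,h\}^N$ such that, with probability at least $1/2$, one of them still has discrepancy $h$ after $\lfloor\Lambda^2/(40h)\rfloor$ steps.*

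**Theorem 4 (Complete digraph).** *On the complete digraph, with high probability, Algorithm 1 brings every input of discrepancy at most $K$ to discrepancy at most two within $O(\log K+\log^2N)$ steps. By Theorem 3, this order is exact for $3\le K\le N^{O(1)}$.*

**Novelty of the Analysis.** We compare every trajectory with a ladder of balanced reference trajectories. A state exceeding one reference by $m$ units is dominated by a state described with $O(m\log N)$ bits. Against a slightly higher reference, those units disappear at an exponential rate proportional to $m$. The description length and the failure exponent therefore shrink together.

**Comparison of Convergence Guarantees.** If each real coordinate has spread at most $\rho$, then $K\le 2+\rho/\Delta$ suffices. Theorem 2 thus reduces the dependence on $\Delta$ from $1/\Delta$ to $\log(1/\Delta)$, and it covers time-varying networks. One good routing can be reused in every training round whose inputs have discrepancy at most $K$.

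Theorem 1 also has a deterministic consequence. Suppose one period of a matching schedule contracts mean-zero vectors by $1-\gamma$. Then some fixed sequence of orientations achieves discrepancy two on all inputs of discrepancy at most $K$ within $O((\log K+\log^4N)/\gamma)$ periods.

**Remark 1.** Two is the best threshold for which such bounds can hold. For doubly stochastic $P_t$, the probability of meeting at a given step, averaged over distinct starting pairs, is at most $1/(N-1)$. Hence $t_{\rm meet}\ge(N-1)/2$. On the complete digraph, DQuFTA therefore needs $\Omega(N)$ steps in the worst case, although $D=1$. This contradicts the $O(D)$ estimate in Appendix B.1 of the Q-pFedMe paper. Mavronicolas and Sauerwald (2010) identified the analogous obstruction for balancing networks.

## 6 CONCLUSION

**Conclusion.** Shared random rounding balances models of arbitrary dimension in a time bounded independently of that dimension. Relaxing the stopping threshold from one to two replaces the meeting time by the mixing time while preserving exact agreement.

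**Limitations.** The logarithmic exponents for general networks may not be optimal, and the constants are not optimized. The deterministic orientations are obtained by the probabilistic method. On unbalanced digraphs, $t_{\rm mix}$ can itself be exponential in $N$. Threshold two returns a common approximation, which need not be the floor of the integer average.

## A THEORY

### A.1 Review of useful existing results

**Proposition 1** (Joag-Dev and Proschan, 1983). *Let $\xi$ be the indicator of a uniform subset of prescribed size. If all $a_i$ have the same sign, then $\mathbb E\prod_i e^{a_i\xi_i}\le\prod_i\mathbb E e^{a_i\xi_i}$.*

Splitting the coefficients by sign, and applying Cauchy–Schwarz and Hoeffding's lemma, gives for every $a$

$$\mathbb E e^{\langle a,\xi-\mathbb E\xi\rangle}\le e^{\|a\|^2/4}. \tag{2}$$

**Proposition 2** (Sinclair and Jerrum, 1989). *Let $Q$ be symmetric and stochastic, with $\mathbf 1_S^\top Q\mathbf 1_{S^c}\ge\phi|S|$ whenever $|S|\le N/2$. Then its second largest eigenvalue is at most $1-\phi^2/2$.*

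### A.2 Proof of Theorem 1

#### A.2.1 Additional notations

For $s\in\mathbb Z$, let $r^s(t)$ be the trajectory starting from $r^s_i=\lceil(s-i)/N\rceil$. It has sum $s$ and discrepancy at most one. These references increase with $s$ and satisfy $r^{s+N}=r^s+\mathbf 1$.

The *excess of $y$ over $s$* is $\|(y(t)-r^s(t))^+\|_1$.

#### A.2.2 Supporting lemmas

**Lemma 1 (Differences).** *The difference of two trajectories of (1) has the law of a trajectory started from their difference. Its positive mass never increases.*

*Proof.* Suppose the two sums on a group differ by $qg+d$, where $0\le d<g$. For each value of $\sigma(i)$, the outputs differ by $q$ or $q+1$. Exactly $d$ values give $q+1$, and their positions form a uniform $d$-subset of the group. This is the law of (1). The resulting differences never have opposite signs within a group, which proves the last assertion. ∎

**Lemma 2 (Intersections).** *Let $0<a,b\le N$. Suppose independent random subsets $U,V$ of an $N$-element set satisfy, for every set $Z$,*

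$$\Pr(U\cap Z=\emptyset)\le e^{-a|Z|/(2N)},\qquad \Pr(V\cap Z=\emptyset)\le e^{-b|Z|/(2N)}.$$

*Then $\mathbb E e^{-\theta|U\cap V|}\le e^{-\theta ab/(36N)}$ for $0\le\theta\le1$.*

*Proof.* Fix a set $F$. Include each of its elements in $Z$ independently with probability $p=1-e^{-\theta}$. Then

$$\mathbb E e^{-\theta|U\cap F|}=\Pr(U\cap Z=\emptyset)\le\big(1-p(1-e^{-a/(2N)})\big)^{|F|}\le e^{-\theta a|F|/(6N)}.$$

Apply this with $F=V$. Then apply it to $V$, with $F$ the whole set and $\theta$ replaced by $\theta a/(6N)$. ∎

The product inequality in Lemma 3 and the martingale in Lemma 4 adapt tools used by Sauerwald and Sun (2012).

**Lemma 3 (Halving).** *Let $1\le m\le C_0N$ and $0<b\le N$. Suppose $z$ has positive mass at most $m$ and sum at most $-b$. After $L$ epochs, its positive mass exceeds $m/2$ with probability at most*

$$\exp(m-cLmb/N),$$

*where $c$ depends only on $C_0$.*

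*Proof.* First consider a nonnegative trajectory $y(t)$ and a vector $u\ge0$. On a group with sum $qg+d$, the conditional expectation of $\prod_i u_i^{y_i(t)}$ is

$$\Big(\prod_{i\in G}u_i\Big)^q\,\frac{e_d(u_G)}{\binom gd}\le\left(\frac{u(G)}g\right)^{qg+d}.$$

Here $e_d$ is the elementary symmetric polynomial, and the inequality is Maclaurin's. Iterate this over an epoch with $u=\mathbf 1-\mathbf 1_Z$ and $0^0=1$. We obtain

$$\Pr(\text{output vanishes on }Z)\le\prod_j(M^\top u)_j^{y_j}\le e^{-\|y\|_1|Z|/(2N)}. \tag{3}$$

Next run independent trajectories $U_t,V_t$ from $z^+,z^-$. We couple $z_t$ to them so that $-V_t\le z_t\le U_t$. In a group with $z(G)\ge0$, update $z$ using the bijection of $U$. Otherwise, update $-z$ using the bijection of $V$. Both choices give the correct conditional law, and monotonicity preserves both inequalities.

Let $X$ be the loss of positive mass during the epoch. At its end, $U-z^+$ and $V-z^-$ are nonnegative and each has sum $X$. At each index, one of $z_i^+,z_i^-$ vanishes. Therefore

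$$|\operatorname{supp}U\cap\operatorname{supp}V|\le2X.$$

The negative mass is always at least $b$. If the positive mass exceeds $m/2$ at the start of an epoch, then (3) and Lemma 2 give, conditionally on the past,

$$\mathbb E e^{-X}\le\exp\left(-\frac{\min\{m/2,N\}\,b}{72N}\right).$$

On the failure event, this applies in all $L$ epochs, while the total loss is less than $m$. Iterating the expectation and using Markov's inequality proves the claim. ∎

**Lemma 4 (Coarse balancing).** *With high probability, after $O(\log K/\log N+\log N)$ epochs, every input of discrepancy at most $K$ satisfies $\|y-\bar y\mathbf 1\|\le C\sqrt N$. At most $e^{CN}$ states remain, modulo integer constants.*

*Proof.* Fix an input and an epoch of length $T$. Let $\varepsilon_t=y(t)-A_ty(t-1)$ and $e=y(T)-My(0)$. For a vector $w$, put $w_T=w$ and $w_{t-1}=A_tw_t$. Since $A_t$ is a projection and $A_t\varepsilon_t=0$,

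$$\langle w,e\rangle=\sum_t\langle w_t-w_{t-1},\varepsilon_t\rangle,\qquad \sum_t\|w_t-w_{t-1}\|^2\le\|w\|^2.$$

Successive use of (2) gives $\mathbb E\exp\langle w,e\rangle\le\exp(\|w\|^2/4)$. Averaging over a standard Gaussian $w$ yields $\mathbb E\exp(\|e\|^2/2)\le2^{N/2}$.

Modulo integer constants, at most $(6(R+2))^N$ integer vectors satisfy $\|y-\bar y\mathbf 1\|\le R\sqrt N$. Indeed, each has a representative of $\ell_1$ norm at most $N(R+1)$. For $R$ above a large constant, they all satisfy $\|e\|^2\le NR$, except with probability $e^{-NR/4}$.

One epoch therefore replaces $R$ by

$$R/(2N)+\sqrt R\le\max\{R/N,2\sqrt R\}\le R/2.$$

Iterate from $R=K$ until $R$ is bounded by a constant. The failure probabilities sum to at most $e^{-N}$. The norm $\|y-\bar y\mathbf 1\|$ never increases afterwards, because (1) minimizes the sum of squares among integer vectors with the given group sum. ∎

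**Lemma 5 (Small excess).** *Let $1\le k\le N$. With high probability, after*

$$O\left(\frac{\log K}{\log N}+\log N+\frac{\min\{\ln n,N\}}k\right)$$

*epochs, each input in $\mathcal Y$ has excess at most $k$ over $S+\lfloor N/8\rfloor$, where $S$ is its sum.*

*Proof.* After Lemma 4, there are $n'\le\min\{n,e^{CN}\}$ states to consider. Each has excess $O(N)$. Apply Lemmas 1 and 3 to $y-r^{S+\lfloor N/8\rfloor}$.

By a union bound, $O(1+\ln(n'N)/m)$ epochs reduce an excess bound $m$ to $m/2$ for all these states, except with probability $N^{-3}$. Sum over $m=2k,4k,\dots,O(N)$. ∎

#### A.2.3 Completing the proof of Theorem 1

Apply Lemma 5 with $k=\min\{N/16,2+\ln n\}$. Put $J=\lfloor\log_2k\rfloor+1$ and $b=\lfloor N/(4J)\rfloor$. We run $J$ further stages, with $m=k,k/2,\dots,k/2^{J-1}$.

Condition on the past at the beginning of a stage. Every state with excess at most $m$ over $s$ satisfies

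$$y\le r^s+w\quad\text{for some integer vector }w\ge0\text{ with }\|w\|_1\le m.$$

Modulo integer constants, there are at most $N(N+1)^m$ such dominating states. For each of them, the difference

$$r^s+w-r^{s+\lfloor m\rfloor+b}$$

has positive mass at most $m$ and sum at most $-b$. By Lemmas 1 and 3, after $L=CJ\log N$ epochs all these differences have positive mass at most $m/2$, except with probability

$$N(N+1)^m\exp(m-cLmb/N)\le N^{-3}.$$

By monotonicity, every state that had excess at most $m$ over $s$ now has excess at most $m/2$ over $s+\lfloor m\rfloor+b$.

After $J$ stages, the excess is less than one and hence zero. The reference index exceeds $S$ by at most $N/8+2k+Jb\le N/2$. Thus $\max y\le\lceil\bar y+1/2\rceil$ for every input.

Replacing each $\sigma$ by $g-1-\sigma$ conjugates (1) by negation. Applying the argument to $-\mathcal Y$ therefore gives $\min y\ge\lfloor\bar y-1/2\rfloor$ with high probability. These two integers differ by at most two. The stages use $O(J^2\log N)=O(\Lambda^2\log N)$ epochs. ∎

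### A.3 Proof of Theorem 2

**Lemma 6 (Marked tokens).** *In Algorithm 1, mark some positive tokens and some negative tokens. There are independent walks from their positions with the following property. If $d$ disjoint positive–negative pairs of these walks meet during an interval, then the positive mass decreases by at least $d/2$ in that interval.*

*Proof.* Keep the live marks on distinct tokens of the appropriate sign. Suppose a node merges $g$ tokens with positive mass $p$ and negative mass $q$. The loss is $\min(p,q)$, and $\min(g,(p-q)^+)$ positive pieces remain. Thus it suffices to kill at most $\min(p,q)$ positive marks. The same holds for negative marks.

Assign the surviving marks to pieces before drawing their destinations. Let killed marks continue using independent auxiliary randomness. All marks then perform independent walks. Opposite marks cannot both survive a meeting, so at least $d$ marks die. ∎

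**Lemma 7 (Epoch length).** *From any token positions, a block of $O(t_{\rm mix}\log N)$ steps is an epoch with probability at least $1-N^{-5}$.*

*Proof.* Let $M$ be the real averaging matrix for $t_{\rm mix}$ steps, and let $Q=\mathbb E M^\top M$. Fix a set $S$ of $a\le N/2$ tokens and put $f=M\mathbf 1_S$.

Start the integer process from $\mathbf 1_S-\mathbf 1_{S^c}$, and let $X$ be its loss of positive mass. Its expected output, given the schedule, is $2f-\mathbf 1$. Jensen's inequality gives $\mathbb EX\le\mathbb E\sum_i\min(f_i,1-f_i)$. Consequently,

$$\mathbf 1_S^\top Q\mathbf 1_{S^c}=\mathbb E\sum_i f_i(1-f_i)\ge\tfrac12\mathbb EX\ge\tfrac14\sum_v\mathbb E\min(U_v,V_v).$$

The last inequality is Lemma 6 with every token marked. The variables $U_v,V_v$ count the positive and negative walks ending at $v$. They are independent sums of independent Bernoulli variables, with means $\alpha=a\mu_v$ and $\beta=(N-a)\nu_v$. The distributions $\mu,\nu$ have overlap at least $1/2$.

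Nodes with $\nu_v\ge1/(4N)$ contribute at least $1/4$ of overlap and have $\beta\ge1/8$. At such a node, put $d=\max(1,\beta/2)$. Paley–Zygmund gives $\Pr(V_v\ge d)\ge1/36$. By Cauchy–Schwarz,

$$\mathbb E\min(U_v,d)\ge\mathbb E\frac{dU_v}{U_v+d}\ge\frac{d\alpha}{\alpha+1+d}\ge\frac{\min(\alpha,\beta)}6.$$

It follows that $\mathbf 1_S^\top Q\mathbf 1_{S^c}\ge ca$. Proposition 2 gives $\mathbb E\|Mx\|^2\le(1-c')\|x\|^2$ for $x\perp\mathbf 1$.

After $j$ such blocks, the expected squared Frobenius distance from $\mathbf 1\mathbf 1^\top/N$ is at most $N(1-c')^j$. Markov's inequality finishes the proof. ∎

**Part (a).** Among any prescribed number of the blocks in Lemma 7, at least half are epochs, except with probability $2N^{-5}$. Condition on the walks and apply Theorem 1.

**Part (b).** After part (a), consider $z=y-r^S$, where $S$ is the sum of $y$. Its entries remain in $[-2,2]$, and its positive and negative masses are equal. If these masses are at most $m$, there are at most $N(N+1)^{2m}$ possible states modulo constants.

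Fix one such state and use Lemma 1. While the masses exceed $m/2$, we can mark $\lceil m/4\rceil$ disjoint pairs of opposite sign. By Lemma 6, the loss $X$ over $t_{\rm meet}$ steps satisfies

$$\mathbb E e^{-X}\le\left(\frac{1+e^{-1/2}}2\right)^{m/4}\le e^{-m/20}.$$

After $C\log N$ such blocks, a union bound gives mass at most $m/2$ for all these states, except with probability $N^{-3}$. Starting from $m=2N$, we reach $z=0$ after $O(\log N)$ halvings.

**Part (c).** Place $+1$ and $-1$ at a pair of nodes attaining $t_{\rm meet}$, and zero elsewhere. These two units move independently and persist until they meet. ∎

### A.4 Proof of Theorem 3

**Labels and slots.** Attach labels with distinct priorities $\omega_i\in[0,1)$ to the initial indices. Within each group, reassign the labels so that increasing priority corresponds to decreasing $\sigma$. This is a uniform permutation, so the label trajectories are independent of the priorities. In Algorithm 1, they are independent walks.

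Label $i$ owns the *slots* $\omega_i+\mathbb Z$. When its value is $y_i$, the slots $\omega_i+q$ with $q<y_i$ are *occupied*. Update (1) rearranges each group's occupied slots into an initial segment. In particular, if all the group's slots up to a given level are occupied, they remain occupied.

**A small set that preserves the maximum.** Take i.i.d. uniform priorities, and put $d(i,j)=(\omega_i-\omega_j)\bmod1$. Fix a label $o$ and let $T=\lfloor\Lambda^2/(40h)\rfloor$. We may assume $T\ge1$, so $h\le\Lambda^2$.

A *backward chain* consists of labels $o=i_0,\dots,i_\ell$ and times $T\ge t_1>\dots>t_\ell\ge1$, where $i_{q-1},i_q$ share a group at time $t_q$. Its length is $\sum_qd(i_{q-1},i_q)$. Let $\delta_t(j)$ be the least length of a chain to $j$ using only times after $t$. Define

$$W=\{j:\delta_0(j)<h\}.$$

Suppose the input is nonnegative and equals $h$ on $W$. Put $s=h-1+\omega_o$. We claim that label $j$ occupies slot $s-\delta_t(j)$ at time $t$, whenever $\delta_t(j)$ is finite.

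At time zero, this holds on $W$ by assumption. Outside $W$, the slot is negative. For the inductive step, let $i$ minimize $\delta_t$ within a group. Every member $j$ has $\delta_{t-1}(j)\le\delta_t(i)+d(i,j)$. Thus all the group's slots up to $s-\delta_t(i)$ are occupied before the step, and hence after it. This proves the claim, and shows that label $o$ has value at least $h$ at time $T$.

**The size of this set.** We count chains as in the random-priority argument of Nguyen and Onak (2008). Removing loops lets us restrict to distinct labels.

For prescribed times, the expected number of chains is at most one. This is immediate for groups of size at most two. For doubly stochastic walks, sum over the labels starting from the last, using that the expected number of walkers at any node is one.

Along distinct labels, the increments $d(i_{q-1},i_q)$ are independent and uniform. Hence

$$\mathbb E|W|\le\sum_\ell\binom T\ell\frac{h^\ell}{\ell!}\le e^{2\sqrt{hT}}\le\sqrt k,\qquad k=2^\Lambda.$$

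So $|W|\le4\sqrt k$ with probability at least $3/4$.

**Choosing the inputs.** Draw $\lceil e^{k-2}\rceil\le n$ independent uniform sets $F$ of size $\lfloor N/(2h)\rfloor$. For large $k$, each contains a given such $W$ with probability at least $(4h)^{-4\sqrt k}$. One of them therefore contains $W$ with probability at least $0.9$.

The corresponding input $h\mathbf 1_F$ retains maximum $h$. Its mean is below one, so its minimum remains zero. Averaging over the sampled sets gives a fixed family with the required property. ∎

### A.5 Proof of Theorem 4

We sharpen the union bound by counting only connected witnesses of failure, in the spirit of witness-tree arguments (Vöcking, 2003).

#### A.5.1 Additional notations

Use the labels of A.4 with $\omega_i=i/N$, and multiply all slots by $N$. The reference $r^p$ is now stationary and occupies exactly the integers below $p$. At each step, the labels are placed at independent uniform nodes.

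In a state $r^p+w$ with $w\ge0$, call the occupied slots at or above $p$ *particles*. At each node, the particles fall, preserving their order, into the lowest slots at or above $p$ owned by the labels there.

Put $J=\lceil5\log_2N\rceil$. Choose $\ell_*$ with $4J\le2^{\ell_*}<8J$, and set

$$b=\lfloor N/2^{\ell_*}\rfloor,\qquad \tau=\lceil\kappa N/b\rceil,$$

where $\kappa$ is a large constant chosen below.

By Lemmas 5 and 7, after $O(\log K+\log^2N)$ steps every input has excess at most $b/2$ over $p=S+\lfloor N/8\rfloor$. One further epoch, of length $O(\log N)$, leaves every discrepancy at most $H=O(\log N)$. Indeed, by Lemma 4 its real-valued output is within one of the mean, and each step adds less than one unit of rounding error in the maximum norm.

Run $J$ stages of $\tau$ steps, and put $p_i=p+ib$. In stage $i$, measure particles relative to $r^{p_i}$. At its end, fill all slots below $p_{i+1}$. This process dominates the true one, and no label carries more than $H$ particles.

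We show that, with high probability, no particle survives all $J$ stages for any input. Since $p_J\le S+N/2$ and $J\tau=O(\log^2N)$, the theorem then follows as in A.2.3.

#### A.5.2 Witnesses

Suppose a particle survives. Let $w_J$ be a unit vector below the final particle vector. Working backwards, choose $w_i$ coordinatewise minimal among the vectors below the particle vector at the start of stage $i$ that produce at least $w_{i+1}$. Call this sequence a *witness*, and put $m_i=\|w_i\|_1\le b/2$.

Within stage $i$, join particles of $w_i$ that start on one label or ever share a node. Different components evolve without interacting. By minimality, each component contains a particle retained in $w_{i+1}$. Backward induction shows that all particles of $w_i$ are connected through stages $i,\dots,J-1$.

Before each step of stage $i$, let $u_\ell$ count the labels carrying a witness particle at or above $p_i+2^\ell b$, for $0\le\ell\le\ell_*$. Define

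$$\theta_\ell=2^{-\ell/2}\quad(\ell<\ell_*),\qquad\theta_{\ell_*}=1,\qquad\lambda=\max_\ell\theta_\ell2^\ell u_\ell.$$

Then $\sum_\ell\theta_\ell<5$, $\sum_\ell u_\ell\le4\lambda$, and $1\le\lambda\le N$. Let $\mu_i$ be the minimum of $\lambda$ during stage $i$, and put $\Gamma_j=\sum_{i=j}^{J-1}\mu_i$.

A label carrying several particles is counted by $u_{\ell_*}$. The number of particles at or above $p_{i+1}$ is therefore at most $u_0+Hu_{\ell_*}\le C_1\lambda$. This number cannot increase during the stage, so

$$m_{i+1}\le C_1\mu_i, \tag{4}$$

where $C_1$ does not depend on $\kappa$.

#### A.5.3 Supporting lemma

**Lemma 8.** *With high probability, every witness satisfies $\Gamma_{j-1}\ge2\Gamma_{j+1}$ whenever $1\le j\le J-2$ and $\Gamma_{j-1}\ge\ln N$.*

*Proof.* Consider a violation. Put $\Gamma=\lceil\Gamma_{j-1}\rceil$ and $Y=C_1\Gamma$. Then $\Gamma_{j+1}\ge\Gamma/4$, and (4) gives $\sum_{i\ge j}m_i\le Y$.

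Start at a time $t_0$ attaining $\mu_j$. Keep only particles connected, during the remainder of stage $j$, to particles retained in $w_{j+1}$. Replace $m_j$ by their number, and suppose they occupy $r$ labels. They have $\lambda\le\Gamma$ and are eventually connected.

Choose a spanning forest in time order, treating particles on one label at $t_0$ as already connected. This gives $r-1$ *merges*, each specified by a step and two particles, identified by their ranks. At each step, the listed pairs form a forest on the labels carrying them.

*Counting descriptions.* Fix $p\bmod N$, $t_0$, $\Gamma$ and $r$. For an occupied label, let $s\in[p_j,p_j+N)$ be its first slot, and put $x=1+(s-p_j)/b$. Over the occupied labels,

$$\sum\log_2x\le r+\sum_\ell u_\ell\le r+4\Gamma.$$

Over all labels, $\sum x^{-2}\le2b$. Weighting each support by $\prod x^{-2}$ shows that there are at most $4^{r+4\Gamma}(2b)^r/r!$ possible supports.

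There are $e^{O(Y)}$ choices for the multiplicities, the particles retained at stage boundaries, and the numbers $k_i\le m_i$ of merges in each stage. The merges themselves have at most

$$\prod_i\frac{(\tau m_i^2)^{k_i}}{k_i!}\le(\tau Y)^{r-1}e^Y$$

choices. These data determine the particles' evolution as a function of the routing.

*Probability of one description.* If a step has $k_t$ listed merges forming a forest, they occur with conditional probability $N^{-k_t}$. Given that they occur, the trees of this forest and all other labels go to independent uniform nodes.

In a stage $i>j$, consider

$$\Psi=\sum_\ell\theta_\ell\,\#\{\text{particles at or above }p_i+2^\ell b\}.$$

It starts below $5m_i$ and never increases. Before step $t$, choose $\ell$ attaining $\lambda_t$. The $u_\ell$ corresponding labels belong to at least $u_\ell-k_t$ independently placed trees, counting single labels as trees. At least $2^\ell b/2$ other labels carry no particle and own a slot in $[p_i,p_i+2^\ell b)$.

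Each node receiving both kinds decreases $\Psi$ by at least $\theta_\ell$. By Lemma 2, the decrease $X_t$ satisfies

$$\mathbb E[e^{-X_t}\mid\text{past, listed merges}]\le\exp\left(k_t-\frac{b\lambda_t}{72N}\right).$$

This also holds when $u_\ell\le k_t$, because the right side is then at least one.

For a violating witness, the stages after $j$ have $\sum X_t\le5Y$, $\sum k_t\le Y$ and $\sum\lambda_t\ge\tau\Gamma/4$. Iterating the conditional expectations bounds the probability of its description by

$$N^{-(r-1)}\exp(6Y-\kappa\Gamma/288).$$

*Combining the estimates.* Since $\tau b/N\le2\kappa$, the total probability for the fixed parameters is at most

$$e^{O(\Gamma)}\,N\,\frac{(4\kappa Y)^r}{r!}\,e^{-\kappa\Gamma/288}.$$

Summing over $r\le Y$ gives

$$N\exp\big(C\Gamma\log\kappa-\kappa\Gamma/288\big)\le Ne^{-6\Gamma}$$

for a sufficiently large constant $\kappa$. Finally, sum over $\Gamma\ge\ln N$, the $N$ residues of $p$, and the $J\tau$ starting times. The result is $O(N^{-3})$. ∎

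#### A.5.4 Completing the proof of Theorem 4

Every witness has $\Gamma_j\ge J-j$. Lemma 8 therefore doubles $\Gamma_j$ every two stages, going backwards, outside the final $\ln N+O(1)$ stages. Hence

$$\Gamma_0\ge c\,2^{(J-\ln N)/2}\ge cN^2.$$

On the other hand, $\Gamma_0\le JN$. For large $N$ this is a contradiction, so no witness exists. ∎
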